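# PRECONDITIONER-FREE GENERALIZATION BOUNDS FOR STOCHASTIC GRADIENT DESCENT ON REGULARIZED CONVEX RISKS WITH LIPSCHITZ HESSIANS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Known $O(1/n)$ stability bounds for constant-step preconditioned stochastic gradient descent (PSGD) degrade with the condition number of the preconditioner, even after infinitely many iterations. We show that some such dependence is unavoidable for the parameters, but that the expected loss admits a bound without it. We consider smooth convex Lipschitz losses, a smooth strongly convex regularizer, Lipschitz Hessians, and the usual restriction on the step size. For every data-independent preconditioner, the expected generalization gap of every iterate is at most $C/n$. The constant, which is not explicit, depends only on the regularity constants and the initialization. In the long run, the gap equals that of the empirical minimizer up to $C\sqrt h/n$, where $h\le1$ is the normalized step size. For preconditioners computed from the training set and then held fixed, both results hold with an additional sensitivity term. Projection changes the answer: for $h\ge1/n$, the worst-case long-term gap of projected PSGD has order $\sqrt{h/n}$. Our main proof adapts large-scale regularity arguments from stochastic homogenization.

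## 1 INTRODUCTION

A learning algorithm generalizes in expectation when changing one of its $n$ observations barely changes its expected loss (Bousquet & Elisseeff, 2002). For stochastic gradient descent, the standard proof couples two runs and bounds the distance between their iterates (Hardt et al., 2016). With a preconditioner $P$, this argument multiplies the usual $O(1/n)$ bound by the condition number of $P$. The result is vacuous once that number reaches $n$.

Anonymous (2026) asked whether this factor reflects the behavior of the algorithm. They showed that it disappears in the long run for deterministic updates, which converge to a minimizer that does not depend on $P$. Constant-step PSGD does not converge to a point. Its bounds in that work keep terms polynomial in the condition number, which are removed by sending the step size to zero with $P$ fixed. This leaves open whether an ill-conditioned preconditioner damages the generalization of PSGD at a given step size. The same work also identifies the sensitivity of the preconditioner to the data as an obstacle to further progress.

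We answer the first question in both regimes of that work, under its assumptions. We also treat data-dependent preconditioners that stay fixed during the run. Our contributions are as follows.

- For regularized risks with Lipschitz Hessians, the expected loss of PSGD is $C/n$-stable, uniformly over preconditioners, admissible step sizes, dimensions and iterations (Theorem 3.6). Its long-term sensitivity is that of the empirical minimizer, up to $C\sqrt h/n$ (Theorem 3.7).
- In the same setting, the expected loss is Lipschitz in the preconditioner for the Thompson metric. For whitening and related preconditioners, this gives a gap of order $(1+d_{\rm eff})/n$, where $d_{\rm eff}$ is an effective dimension (Theorem 5.1).
- No bound on the distance between coupled iterates can give the rate $C/n$, since that distance can have order $\sqrt{\log n}/n$ under every coupling. The constant must also depend on the regularity of the Hessians (Proposition 3.8).
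- For projected PSGD with $h\ge1/n$, the worst-case long-term gap has order $\sqrt{h/n}$. Isotropic quadratic losses attain it (Theorem 4.2).

Section 2 introduces the algorithm. Sections 3 and 4 treat the regularized and constrained settings, Section 5 gives the statistical consequences, and Section 6 discusses earlier work. All proofs are in the appendices.

## 2 PRECONDITIONED STOCHASTIC GRADIENT DESCENT

Let $S=(z_1,\dots,z_n)$ and $\widetilde S=(\tilde z_1,\dots,\tilde z_n)$ differ only at index $j$. Their empirical risks are $F=\frac1n\sum_if(\cdot,z_i)$ and $\widetilde F$, with minimizers $x_\star$ and $\tilde x_\star$ in dimension $d$. The step size $\gamma$ and the preconditioner $P\succ0$ enter only through $Q=\gamma P$. From a data-independent point $x_0$, the algorithm runs
$$x_{t+1}=x_t-Q\nabla f(x_t,Z_t),\tag{PSGD}$$
where the $Z_t$ are drawn independently and uniformly from $S$. For $L$-smooth losses, we call $Q$ *admissible* if $0\prec Q\preceq I/L$. The *normalized step size* $h\in(0,1]$ is a number such that $Q\preceq(h/L)I$.

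**Distance between preconditioners.** The Thompson distance is
$$d_{\rm T}(Q,\widetilde Q)=\min\{a\ge0:\ e^{-a}Q\preceq\widetilde Q\preceq e^aQ\}.$$
It measures relative change and involves no condition number.

**Generalization gap.** When $S$ is i.i.d. from $\mathcal D$, we assume that the loss is measurable and that $\mathbb E_z|f(x_0,z)|<\infty$. We write $\mathcal R(x)=\mathbb E_zf(x,z)$ and
$$\mathrm{gen}_t=\mathbb E[\mathcal R(x_t)-F(x_t)],\qquad \mathrm{gen}_\star=\mathbb E[\mathcal R(x_\star)-F(x_\star)].$$
In Section 3 the datasets are fixed, and expectations are over the draws $Z_t$ only.

## 3 REGULARIZED PRECONDITIONED STOCHASTIC GRADIENT DESCENT

Let $f(x,z)=\ell(x,z)+r(x)$ on $\mathbb R^d$. We use the assumptions of Anonymous (2026).

**A 3.1** (Regularizer). $r$ is $C^2$, $\mu$-strongly convex and $L_r$-smooth.

**A 3.2** (Data loss). Each $\ell(\cdot,z)$ is $C^2$, convex, $G$-Lipschitz and $L_\ell$-smooth.

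**A 3.3** (Hessians). Each $\nabla^2f(\cdot,z)$ is $L_H$-Lipschitz in operator norm.

Set $L=L_\ell+L_r$ and let $D\ge\|x_0-\arg\min r\|$. **Throughout, $C$ depends only on $\mu,L,L_H,G$ and $D$.** A *test function* is any $G$-Lipschitz, $L$-smooth $\phi:\mathbb R^d\to\mathbb R$, for instance $\ell(\cdot,z)$.

### 3.1 Finite time: aggregated response and curvature remainder

Run (PSGD) with $Z_t$ drawn i.i.d. from a finitely supported law $\nu$, and fix an observation $z$. Let $u_{s,t}$ be the change in $x_t$ caused by replacing the single draw $Z_s$ with $z$. Define
$$U_t=\sum_{s<t}u_{s,t},\qquad g_t(\nu,z)=\sum_{s<t}\mathbb E[\phi(x_t+u_{s,t})-\phi(x_t)].$$

**Proposition 3.4** (Exact decomposition). *Let $(\nu_\theta)_{\theta\in[0,1]}$ interpolate linearly between the empirical laws of $S$ and $\widetilde S$. The runs on $S$ and $\widetilde S$ with the same $Q$ satisfy*
$$\mathbb E\phi(\tilde x_t)-\mathbb E\phi(x_t)=\frac1n\int_0^1\big(g_t(\nu_\theta,\tilde z_j)-g_t(\nu_\theta,z_j)\big)\,d\theta .\tag{3.1}$$
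*Moreover, for the run with law $\nu$,*
$$g_t(\nu,z)=\underbrace{\mathbb E\langle\nabla\phi(x_t),U_t\rangle}_{\text{aggregated response}}+\underbrace{e_t}_{\text{curvature remainder}},\qquad |e_t|\le\frac L2\sum_{s<t}\mathbb E\|u_{s,t}\|^2 .\tag{3.2}$$

A coupling argument pays $\sum_s\mathbb E\|u_{s,t}\|$. The decomposition requires only the norm of the sum and the sum of the squares. Bounding these two quantities is the main step of the paper.

**Proposition 3.5** (Uniform response bounds). *Under Assumptions 3.1–3.3, for every admissible $Q$ and all $\nu,z,t$,*
$$\mathbb E\|U_t\|\le C,\qquad\sum_{s<t}\mathbb E\|u_{s,t}\|^2\le C .$$

An energy inequality controls time averages of squared responses independently of $Q$. It does not prevent a response from concentrating at a few exceptional times. We exclude this by showing that, over long windows, the Jacobian of PSGD applied to a given vector is nearly deterministic and nearly invariant under time shifts. These windows may be far shorter than the mixing time.

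**Theorem 3.6** (Preconditioner-free stability). *Under Assumptions 3.1–3.3, let $x_t$ and $\tilde x_t$ be the runs on $(S,Q)$ and $(\widetilde S,\widetilde Q)$, with $Q$ and $\widetilde Q$ admissible. Put $\beta=1/n+\min\{1,d_{\rm T}(Q,\widetilde Q)\}$. For every test function,*
$$\sup_{t\ge0}\big|\mathbb E\phi(x_t)-\mathbb E\phi(\tilde x_t)\big|\le C\beta .$$

The proofs are in Appendices A and B. For $Q=\widetilde Q$, the theorem gives uniform stability of the data loss in the sense of Hardt et al. (2016), at rate $C/n$. With $\chi(P)^2=\lambda_{\max}(P)/\lambda_{\min}(P)$, contraction gives $2G^2\chi(P)^2/(\mu n)$. Our constant is independent of $P$, but we do not compute it, and the proof does not make it polynomial in $L/\mu$.

### 3.2 Long term: the sensitivity of the minimizer

**Theorem 3.7** (Long-term sensitivity). *In the setting of Theorem 3.6, suppose that $Q,\widetilde Q\preceq(h/L)I$. The limit below exists, and*
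$$\Big|\lim_{t\to\infty}\big(\mathbb E\phi(x_t)-\mathbb E\phi(\tilde x_t)\big)-\big(\phi(x_\star)-\phi(\tilde x_\star)\big)\Big|\le C\sqrt h\,\beta .$$

See Appendix B.6 for the proof. Recall the classical bound $\|x_\star-\tilde x_\star\|\le2G/(\mu n)$. For a data-independent preconditioner, the long-term stability is therefore at most $(2G^2/\mu+C\sqrt h)/n$.

### 3.3 Limits of the result

**Proposition 3.8** (Lower bounds). *There is an absolute $c>0$ with the following property. For every $n\ge4$, each statement below holds on some instance of Assumptions 3.1–3.3 with $\mu=G=D=1$, $L=2$, and a common admissible $Q$.*

1. *$L_H=0$, and every coupling of the two runs has $\mathbb E\|x_t-\tilde x_t\|\ge c\sqrt{\log n}/n$ for all $t\ge n$.*
2. *$L_H$ depends on $n$, and $\lim_t|\mathbb E\ell(x_t,z)-\mathbb E\ell(\tilde x_t,z)|\ge c\sqrt{\log n}/n$ for some $z$.*

The proof is in Appendix C. The first statement shows that a dependence on $P$ must persist in $O(1/n)$ parameter bounds such as those of Anonymous (2026). The second shows that $L_H$ cannot be removed from the constant of Theorem 3.6.

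## 4 CONSTRAINED SETTING

Let $K$ be a compact convex set containing $x_0$. Projected PSGD follows each update with the projection onto $K$ in the norm $\|u\|_{Q^{-1}}=(u^\top Q^{-1}u)^{1/2}$.

**A 4.1** (Loss). On $K$, each $f(\cdot,z)$ is $C^2$, $\mu$-strongly convex, $L$-smooth and $G$-Lipschitz.

**Theorem 4.2** (Long-term gap of projected PSGD). *Under Assumption 4.1, for every data-independent $0\prec Q\preceq(h/L)I$ with $h\le1$,*
$$\lim_{t\to\infty}|\mathrm{gen}_t|\le\frac{8G^2}{\mu n}+2G^2\sqrt{\frac h{\mu Ln}} .$$
*Conversely, let $n\ge2$ and $h\in[1/n,1]$. There are a set $K$, a distribution of quadratic losses with $\mu=L=1$ and $G=4$, and a data-independent $Q$ with $\lambda_{\max}(Q)=h$, such that $\mathrm{gen}_t\ge\frac1{22}\sqrt{h/n}$ for all $t\ge n$.*

The proof is in Appendix D. Both regimes recover the $1/n$ rate as the step size vanishes, as Anonymous (2026) showed. At a fixed normalized step size, their worst-case rates over preconditioners differ: the gap is $O(1/n)$ without projection and $\Theta(1/\sqrt n)$ with it.

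## 5 GENERALIZATION AND EXCESS RISK

We return to the regularized setting and allow a measurable rule $S\mapsto Q_S$. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy, and put
$$\bar\beta=\frac1n+\frac1n\sum_{i=1}^n\mathbb E\min\{1,d_{\rm T}(Q_S,Q_{S^{(i)}})\}.$$
A common family of rules starts from matrices $B(z)\succeq0$, a damping $\lambda>0$ and a power $\omega\in[0,1]$:
$$\Sigma_S=\frac1n\sum_iB(z_i),\qquad P_S=(\Sigma_S+\lambda I)^{-\omega},\qquad Q_S=\frac{h\,P_S}{L\,\lambda_{\max}(P_S)} .\tag{5.1}$$
This covers feature whitening, the damped inverse Hessian at $x_0$, and full or diagonal AdaGrad matrices frozen at $x_0$. Define $d_{\rm eff}=\mathbb E\operatorname{tr}\big(\Sigma_S(\Sigma_S+\lambda I)^{-1}\big)\le d$.

**Theorem 5.1** (Generalization). *Under Assumptions 3.1–3.3, suppose that $0\prec Q_S\preceq(h/L)I$ for all $S$, with $h\le1$. Then, for every $t$,*
$$|\mathrm{gen}_t|\le C\bar\beta,\qquad \mathbb E\mathcal R(x_t)-\min\mathcal R\le C\bar\beta+\mathbb E[F(x_t)-F(x_\star)].$$
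*Moreover, $|\lim_t\mathrm{gen}_t-\mathrm{gen}_\star|\le C\sqrt h\,\bar\beta$. A data-independent rule has $\bar\beta=1/n$, and the rule (5.1) has $\bar\beta\le(1+8d_{\rm eff})/n$.*

The proof is in Appendix E. No bound on $\|B(z)\|$ or on $1/\lambda$ is required.

## 6 RELATED WORK

**Stability of stochastic gradient methods.** Hardt et al. (2016) and Lei & Ying (2020) control distances between coupled iterates. Zhu et al. (2023) obtain time-uniform Wasserstein bounds from the Markov chain perturbation theory of Rudolf & Schweizer (2018). Those bounds pay an inverse contraction rate, and the linear response theory of Hairer & Majda (2010) similarly relies on a spectral gap. For PSGD, this rate can be arbitrarily small.

**Stability of preconditioned methods.** The closest work is Anonymous (2026), from which we take the question and both settings. Vary et al. (2026) study multipass PSGD with decreasing steps and without a Lipschitz assumption. Their stability-based rates depend on $P$. Their further excess-risk bound has a statistical term free of $P$, but adds a multiple of the optimization error. At constant step size, that error does not vanish with $n$. Gonen & Shalev-Shwartz (2018) prove invariance under preconditioning for the average stability of exact minimizers.

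**Regularity and homogenization.** Lemma A.1 is a discrete version of the perturbation argument of Meyers (1963), based on discrete maximal regularity (Blunck, 2001). Lemma A.2 is the criterion of Campanato (1963). Deriving regularity from homogenization, one scale at a time, is due to Avellaneda & Lin (1987), and in random media to Armstrong & Smart (2016) and Gloria et al. (2020). Armstrong et al. (2021) developed this idea for linearizations of nonlinear elliptic equations. We follow their general strategy but use none of their theorems, since we need estimates uniform in the dimension and in the spectrum of $Q$.

## 7 CONCLUSION

For regularized convex risks with Lipschitz Hessians, no data-independent preconditioner spoils the $1/n$ expected generalization rate of constant-step PSGD. A data-dependent one that stays fixed during the run costs at most a constant times its relative sensitivity. Under projection, an ill-conditioned preconditioner can cause a lasting gap of order $1/\sqrt n$. We do not know whether the constant in Theorem 3.6 can be made polynomial in $L/\mu$. Preconditioners that evolve during training, such as Adam's, are not covered.

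## A ESTIMATES ON THE TRAJECTORIES

### A.1 Generalities

In Appendices A and B, we rescale and translate so that $L=1$, $x_0=0$ and $0\prec Q\preceq I$. The draws $(Z_t)_{t\in\mathbb Z}$ are i.i.d. with a finitely supported law $\nu$, and $\mathcal F_t=\sigma(Z_i:i<t)$. No constant depends on $\nu$. Subscripts on $C$ indicate further dependence.

For vectors, write $|u|=\|u\|_{Q^{-1}}\ge\|u\|$ and $\langle x\rangle=1+\|x\|$. Then $\|\nabla f(x,z)\|\le C\langle x\rangle$. For a random vector $Y$, we denote by $\|Y\|_q$ and $|Y|_q$ the $L^q(\mathbb P)$ norms of $\|Y\|$ and $|Y|$.

We repeatedly use the linear recursion
$$u_{t+1}=(I-QH_t)u_t+Qb_t,\qquad H_t=H_t^\top,\quad\mu I\preceq H_t\preceq I,\tag{A.1}$$
and call $b$ the forcing. The difference of two trajectories with the same draws solves (A.1), with integrated Hessians and zero forcing.

**Lemma A.1** (Pathwise estimates). *There is $p\in(2,4]$, depending only on $\mu$, such that every solution of (A.1) satisfies the following, with $p'=p/(p-1)$ and $\eta=1-2/p$.*

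*(a) $|u_t|^2+\mu\sum_{i<t}\|u_i\|^2\le|u_0|^2+\mu^{-1}\sum_{i<t}\|b_i\|^2$.*

*(b) For $\sigma\in\{p',2,p\}$,*
$$\Big(\sum_{i\le t}\|u_i\|^\sigma\Big)^{1/\sigma}\le C(t+1)^{1/\sigma}\|u_0\|+C\Big(\sum_{i<t}\|b_i\|^\sigma\Big)^{1/\sigma}.$$

*(c) If $u_0=0$, $\|b_i\|\le1$ for $i<k$, and $b_i=0$ for $i\ge k$, then*
$$|u_t|^2+\sum_{i\ge t}\|u_i\|^2\le Ck(1+t/k)^{-\eta}.$$

*Proof.* (a) Put $e=b_t-H_tu_t$. Since $Q\preceq I$, we have $|u_{t+1}|^2\le|u_t|^2-\|u_t\|^2+\|u_t+e\|^2$. Also,
$$\|u_t+e\|^2\le\big((1-\mu)\|u_t\|+\|b_t\|\big)^2\le(1-\mu)\|u_t\|^2+\|b_t\|^2/\mu .$$
Sum over time.

(b) The sequence $u-u_0$ has forcing $b_t-H_tu_0$, so we may assume $u_0=0$. Then $u=\mathcal K((I-H)u+b)$, where $\mathcal K$ is convolution with $k_i=Q(I-Q)^{i-1}\mathbf 1_{i\ge1}$.

In each eigendirection of $Q$, the kernel is a probability sequence. Hence $\mathcal K$ has norm at most one on $\ell^2(\mathbb Z;\mathbb C^d)$. Moreover $\|k_{i+1}-k_i\|\le4/i^2$ for $i\ge1$, which gives
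$$\sup_m\sum_{|i|>2|m|}\|k_{i-m}-k_i\|\le8 .$$
By the Hilbert-valued Calderón–Zygmund theorem, these two properties bound the norm on $\ell^\sigma(\mathbb Z;\mathbb C^d)$ by a constant depending only on $\sigma\in(1,\infty)$ (Benedek et al., 1962; Grafakos et al., 2009).

Let $A\ge1$ be such a bound for $\sigma=4$ and $\sigma=4/3$. By Riesz–Thorin interpolation, the norm is at most $A^{2\eta}$ for $\sigma\in\{p',2,p\}$. Choose $\eta\in(0,1/2]$ with $A^{2\eta}(1-\mu)\le1-\mu/2$. Since $\mathcal K$ is causal, the term $(I-H)u$ can then be absorbed on $[0,t]$.

(c) For $t\le2k$, use (a). Let $t>2k$. By (b), $u$ has $\ell^{p'}$ norm at most $Ck^{1/p'}$. Thus some $s\in[t/2,t]$ has $\|u_s\|\le C(k/t)^{1/p'}$. Hölder's inequality gives
$$\|Q^{-1}u_s\|\le k+\sum_{i<s}\|u_i\|\le Ck^{1/p'}t^{1/p}.$$
Multiplying the two bounds yields $|u_s|^2\le Ck(k/t)^\eta$. Apply (a) from time $s$. □

### A.2 Delayed copies

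Let $(a_t)_{t\ge0}$ be a function of $(Z_i)_{i\ge0}$. Its *delayed copy* $a^{(k)}_t$ is $a_{t-k}$ evaluated on $(Z_{k+i})_{i\ge0}$, with $a_t^{(k)}=0$ for $t<k$.

**Lemma A.2** (From windows to single times). *Let $\alpha>0$ and $q\ge1$. Suppose that*
$$\frac1k\sum_{i=t}^{t+k-1}\|a_i-a_i^{(k)}\|_q\le B(k/t)^\alpha\qquad\text{whenever }t\ge2k\ge2 .$$
*Then $\|a_t-a_t^{(k)}\|_q\le C_\alpha B(k/t)^\alpha$ whenever $t\ge2k\ge2$.*

*Proof.* Let $\hat a_t$ be $a_t$ evaluated on $(Z_{i-t})_{i\ge0}$. The pair $(a_{t+k},a^{(k)}_{t+k})$ has the law of $(\hat a_{t+k},\hat a_t)$. Put $A_k(t)=\frac1k\sum_{0\le i<k}\hat a_{t+i}$. For $k\le t$, the hypothesis gives
$$2\|A_{2k}(t)-A_k(t)\|_q=\|A_k(t+k)-A_k(t)\|_q\le B(k/t)^\alpha .$$
If $k\le t$ is a power of two, telescoping gives $\|\hat a_t-A_k(t)\|_q\le C_\alpha B(k/t)^\alpha$, and likewise at $t+k$. Hence $\|\hat a_{t+k}-\hat a_t\|_q\le C_\alpha B(k/t)^\alpha$. Binary expansion extends this bound to all $k\le t$. □

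### A.3 The random flow

Let $\Psi_{s,t}(x)$ be the iterate at time $t$ of the run started from $x$ at time $s$, with $\Psi_{s,t}(x)=x$ for $t\le s$. Put $m_t(x)=\mathbb E\Psi_{0,t}(x)$.

**Lemma A.3.** *(a) Replacing one draw $Z_s$ changes any trajectory by a sequence $u$ with $|u_t|^2+\sum_{i\ge t}\|u_i\|^2\le C(t-s)^{-\eta}$ for $t>s$.*

*(b) $|\Psi_{0,N}(x)-m_N(x)|_q\le C_qN^{(1-\eta)/2}$ for every $x$.*

*(c) The sequence $w_t=\Psi_{0,t}(x)-\Psi_{k,t}(x)$ satisfies*
$$|w_t|^2+\sum_{i\ge t}\|w_i\|^2\le C\langle x\rangle^2k(1+t/k)^{-\eta}.$$
*Moreover, $\|w_t\|_2\le C\langle x\rangle(k/t)^{\eta/2}$ for $t\ge2k$.*

*(d) Let $0\le t-s\le N$ and $\delta=\min\{\|x-y\|,\,|x-y|/\sqrt N\}$. Then*
$$|D\Psi_{s,t}(x)v-D\Psi_{s,t}(y)v|\le C\sqrt N\,\delta^\eta\|v\| .$$

*Proof.* (a) The regularizer cancels, so the forcing has norm at most $2G$ at time $s$ and vanishes afterwards. Apply Lemma A.1(c) with $k=1$.

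(b) A Hilbert-valued martingale started at zero, with increments bounded by $c_s$, has norm exceeding $a$ with probability at most $2\exp(-a^2/(2\sum_sc_s^2))$ (Pinelis, 1994, Theorem 3.5). By (a), the Doob martingale of $\Psi_{0,N}(x)$ has $c_s^2=C(N-s)^{-\eta}$ in the norm $|\cdot|$. These sum to at most $CN^{1-\eta}$.

(c) The sequence $w$ solves (A.1), with forcing $-\nabla f(x,Z_t)$ for $t<k$ and zero afterwards. Apply Lemma A.1(c). Then apply Lemma A.2 to $a_t=\Psi_{0,t}(x)-x$.

(d) Let $H_i,H_i'$ be the Hessians along the two trajectories. Lemma A.1(a,b) and Assumption 3.3 give $\sum_{s\le i<t}\|H_i-H_i'\|^2\le CN\delta^2$. The difference of the two derivatives starts at zero and has forcing $(H_i'-H_i)v_i$, where $v_i=D\Psi_{s,i}(y)v$. Since $\|H_i-H'_i\|\le1$ and $\eta+2/p=1$, Hölder's inequality gives
$$\sum_i\|(H_i'-H_i)v_i\|^2\le\Big(\sum_i\|H_i-H_i'\|^2\Big)^\eta\Big(\sum_i\|v_i\|^p\Big)^{2/p}.\tag{A.2}$$
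By Lemma A.1(b), this is at most $CN\delta^{2\eta}\|v\|^2$. Conclude with Lemma A.1(a). □

**Lemma A.4** (Moments and increments). *For $q\ge1$ and $1\le k\le t$,*
$$\|x_t\|_q\le C_q,\qquad |x_t-x_{t-k}|_q\le C_q\sqrt k\,\big(k^{-\eta^2/4}+(k/t)^{\eta/2}\big).$$

*Proof.* **Bounding the mean.** Lemma A.3(c) gives
$$\|m_{N+i}(x)-m_N(x)\|\le C\langle x\rangle(i/N)^{\eta/2}\qquad(0\le i\le N).\tag{A.3}$$
With delay $2N$, it also gives $\sum_{i\le2N}\|x_i\|^2\le CN$. Averaging (A.3) over $i<N$ at $x=0$ therefore yields $\|\mathbb Ex_N\|\le C$. Averaging instead over $i<k\le N$ and using Lemma A.1(a),
$$\|m_N(x)-m_N(y)\|\le\frac{C|x-y|}{\sqrt k}+C(\langle x\rangle+\langle y\rangle)(k/N)^{\eta/2}.\tag{A.4}$$

**Bounding the fluctuations.** Fix $T$ and let $M=1+\max_{t\le T}\|x_t\|_q<\infty$. For $t\le T$, put $Y_N=\mathbb E[x_t\mid\mathcal F_{t-N}]$. This equals $m_N(x_{t-N})$ if $N<t$, and $\mathbb Ex_t$ otherwise.

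For $N<t$, let $y$ be a conditionally independent copy of $x_{t-N}$ given $\mathcal F_{t-2N}$. Lemma A.3(b) gives $|x_{t-N}-y|_q\le C_qN^{(1-\eta)/2}$. By Jensen's inequality and (A.4) with $k=\lceil N^{1-\eta/2}\rceil$,
$$\|Y_N-Y_{2N}\|_q\le\|m_N(x_{t-N})-m_N(y)\|_q\le C_qMN^{-\eta^2/4}.$$
Choose $N_0$, independent of $T$, so that these bounds sum to at most $M/2$ over $N=N_0,2N_0,4N_0,\dots$. Lemma A.3(b) gives $\|x_t-Y_{N_0}\|_q\le C_q\sqrt{N_0}$. Hence $M\le C_q+M/2$, which proves the first bound.

**Bounding the increments.** Take $N=\min\{t,\lceil k^{1+\eta/2}\rceil\}\ge k$ and $y=x_{t-N}$. By Lemma A.3(b),
$$|x_t-m_N(y)|_q+|x_{t-k}-m_{N-k}(y)|_q\le C_qN^{(1-\eta)/2}\le C_qk^{1/2-\eta/4}.$$
By Lemma A.3(c), $|m_N(y)-m_{N-k}(y)|\le C\langle y\rangle\sqrt k\,(k/N)^{\eta/2}$. The moment bound on $y$ completes the proof. □

## B PROOFS FOR REGULARIZED PSGD

From now on, $H_t=\nabla^2f(x_t,Z_t)$ and
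$$\Phi_{s,t}=D\Psi_{s,t}(x_s)=(I-QH_{t-1})\cdots(I-QH_s).$$

### B.1 Approximate invariance under time shifts

**Lemma B.1.** *Let $1\le k\le N\le s\le t\le s+N$, and let $v$ be $\mathcal F_{s-k}$-measurable with $\|v\|\le1$. With $\zeta=\eta^3/4$,*
$$|\Phi_{s,t}v-\Phi_{s-k,t-k}v|_q\le C_q\sqrt N\big(N^{-\zeta}+(N/s)^\zeta\big).$$

*Proof.* Put $y=x_{s-k}$. Lemmas A.3(d) and A.4 bound $|\Phi_{s,t}v-D\Psi_{s,t}(y)v|_q$ by the right-hand side. It remains to compare $D\Psi(y)v$ for $\Psi=\Psi_{s,t}$ and $\Psi=\Psi_{s-k,t-k}$.

Both maps are independent of $\mathcal F_{s-k}$ and have mean $m_{t-s}$. For either map and any $a>0$, Lemma A.3(d) gives
$$\Big|D\Psi(y)v-\frac{\Psi(y+av)-\Psi(y)}a\Big|\le C\sqrt N\,a^\eta .$$
By Lemma A.3(b), applied conditionally, this difference quotient is within $C_qN^{(1-\eta)/2}/a$ of $(m_{t-s}(y+av)-m_{t-s}(y))/a$ in the norm $|\cdot|_q$. The latter vector is the same for both maps. Take $a=N^{-\eta/4}$. □

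### B.2 Large-scale regularity

For a terminal time $T$ and $1\le N\le T$, define the window averages
$$[a]_{N,\sigma}=\Big(\frac1N\sum_{T-N<i\le T}\|a_i\|^\sigma\Big)^{1/\sigma},\qquad[a]_N=[a]_{N,2}.$$
Every sequence satisfies $[a]_N\le(M/N)^{1/2}[a]_M$ for $N\le M$. For solutions of the linearized recursion, any positive exponent can replace $1/2$.

**Proposition B.2.** *Let $1\le N\le M\le T$, $\epsilon>0$ and $q\ge1$. Let $u$ be adapted and solve (A.1), with the Hessians above, for $T-M<t<T$. Then*
$$\big\|[u]_N\big\|_q\le C_{\epsilon,q}(M/N)^\epsilon\Big(\big\|[u]_M\big\|_{2q}+\max_{N\le N'\le M}\big\|[b]_{N'}\big\|_{2q}\Big).$$

*Proof.* Let $R\ge4$ be a power of two, to be chosen in Step 2.

**Step 1: one scale.** Let $W=R^m\le\min\{M,T/2\}$ with $m\ge2$, and put $t=T-W/R^2+1$. We write $\operatorname{avg}$ for uniform averages over the integers
$$1\le k\le W/(2R),\qquad T-W/2<s\le T-W/4 .$$
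Let $v_i=u_i/\|u_i\|$, with $v_i=0$ if $u_i=0$, and define
$$\mathcal E_W^2=W^{-1}\operatorname{avg}_{k,s}|\Phi_{s,t}v_{s-k}-\Phi_{s-k,t-k}v_{s-k}|^2 .$$
Lemma B.1 and Minkowski's inequality give, for every $\sigma\ge2$,
$$\|\mathcal E_W\|_\sigma\le C_\sigma\big(W^{-\zeta}+(W/T)^\zeta\big).\tag{B.1}$$

By Lemma A.1(a), both $|u_t-\Phi_{s,t}u_s|$ and $|u_{t-k}-\Phi_{s-k,t-k}u_{s-k}|$ are at most $C\sqrt W[b]_W$. Also, $\operatorname{avg}_{k,s}\|u_{s-k}\|^2\le4[u]_W^2$. Cauchy–Schwarz therefore gives
$$\operatorname{avg}_{k,s}\big|u_t-u_{t-k}-\Phi_{s,t}(u_s-u_{s-k})\big|\le C\sqrt W\big(\mathcal E_W[u]_W+[b]_W\big).\tag{B.2}$$

For fixed $k$, write $u_s-u_{s-k}=Qa_s$ with $a_s=\sum_{i=s-k}^{s-1}(b_i-H_iu_i)$. Then $\sum_s\|a_s\|^2\le k^2W([u]_W+[b]_W)^2$. The sum $\sum_s\Phi_{s,t}Qa_s$ is the value at $t$ of a solution of (A.1) started at zero, with forcing $a_s$ at step $s-1$. Lemma A.1(a) yields
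$$\big|\operatorname{avg}_s\Phi_{s,t}(u_s-u_{s-k})\big|\le C\sqrt W\,R^{-1}\big([u]_W+[b]_W\big).\tag{B.3}$$

Let $\xi=\operatorname{avg}_ku_{t-k}$. Its indices lie in $(T-W/R,T]$, so $\|\xi\|\le\sqrt2\,[u]_{W/R}$. By (B.2) and (B.3),
$$|u_t-\xi|\le C\sqrt W\big((R^{-1}+\mathcal E_W)[u]_W+[b]_W\big).$$
The sequence $u-\xi$ has forcing $b_i-H_i\xi$. Applying Lemma A.1(a) to it on $[t,T]$, which has $W/R^2$ points, gives
$$[u]_{W/R^2}\le C_0\big([u]_{W/R}+(1+R\mathcal E_W)[u]_W+R[b]_W\big).\tag{B.4}$$
Here $C_0\ge1$ does not depend on $R$.

**Step 2: counting bad scales.** Fix $R$ with $R^\epsilon\ge6C_0$. Call $m\ge2$ with $R^m\le M$ *bad* if $R^m>T/2$ or $\mathcal E_{R^m}>1/R$. Let $\mathcal N$ be the number of bad indices.

For $l\ge1$, at most $2l$ indices fail to satisfy $R^l\le R^m\le TR^{-l}$. Apply Markov's inequality and (B.1) to the other indices, and sum the two geometric series. This gives
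$$\mathbb P(\mathcal N>2l)\le C_{\epsilon,\sigma}R^{-l\zeta\sigma}.$$
Since $\sigma$ is arbitrary, $\|R^{\mathcal N}\|_{2q}\le C_{\epsilon,q}$.

**Step 3: iterating.** If no power of $R$ lies in $[N,M]$, then $[u]_N\le\sqrt R\,[u]_M$ and we are done. Otherwise, for $N\le R^m\le M$, put
$$y_m=(R^m/N)^\epsilon[u]_{R^m},\qquad B=(M/N)^\epsilon[u]_M+\sum_{N\le R^m\le M}(R^m/N)^\epsilon[b]_{R^m}.$$
The two largest indices satisfy $y_m\le RB$. Let $R^{m-2}\ge N$. If $m$ is not bad, (B.4) gives
$$y_{m-2}\le\tfrac12\max\{y_{m-1},y_m\}+C_0RB .$$
If $m$ is bad, we still have $y_{m-2}\le Ry_m$. Downward induction gives $y_m\le2C_0R^{1+\mathcal N}B$ for every index. At the smallest index, $[u]_N\le\sqrt R\,y_m$. Conclude by Cauchy–Schwarz, summing the geometric series in $B$. □

### B.3 Response to a regular forcing

Call a process $b$ *regular* if $b_t$ is a function of $Z_0,\dots,Z_t$ and
$$\sup_t\|b_t\|_q\le C_q\quad\text{for all }q,\qquad\|b_t-b_t^{(k)}\|_1\le C(k/t)^\alpha\quad\text{for }t\ge2k,$$
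with $\alpha>0$ depending only on $\mu$. By Lemmas A.3(c) and A.4, $(x_t)$ is regular.

**Proposition B.3.** *Let $Y$ solve (A.1) with the Hessians above, a regular forcing $b$, and $Y_0=0$. Then $\sup_t\mathbb E\|Y_t\|\le C$.*

*Proof.* **Step 1: a bound with a small loss.** Lemma A.1(b) gives $\|[Y]_{T,p}\|_q\le C_q$. Proposition B.2 with $M=T$ then gives $\|[Y]_N\|_q\le C_{\epsilon,q}(T/N)^\epsilon$.

If $2N\le T$, some $s\in(T-2N,T-N]$ has $\|Y_s\|\le\sqrt2\,[Y]_{2N}$. Lemma A.1(b), applied from $s$, gives $[Y]_{N,p}\le C([Y]_{2N}+[b]_{2N,p})$. If $2N>T$, then $[Y]_{N,p}\le2[Y]_{T,p}$. In both cases,
$$\big\|[Y]_{N,p}\big\|_q\le C_{\epsilon,q}(T/N)^\epsilon .\tag{B.5}$$

**Step 2: comparison with the delayed copy.** Let $T\ge2k$, and let primes denote copies delayed by $k$. The difference $Y-Y'$ solves (A.1) with Hessians $H_i$ and forcing
$$c_i=(H_i'-H_i)Y_i'+b_i-b_i',\qquad H'_i=\nabla^2f(x'_i,Z_i).$$
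Interpolate between $L^1$ and $L^{16}$ in the definition of regularity. For some $\alpha\in(0,1/4]$, this gives $\|b_i-b_i'\|_8+\|x_i-x_i'\|_8\le C(k/i)^\alpha$ for all $i\ge1$. The average of $i^{-2\alpha}$ over any window ending at $T$ is at most $2T^{-2\alpha}$. Hence
$$\big\|[b-b']_N\big\|_8+\big\|[x-x']_N\big\|_8\le C(k/T)^\alpha\qquad(1\le N\le T).$$

The bound (B.5) also holds for $Y'$, by using terminal time $T-k$. As in (A.2),
$$[(H'-H)Y']_N\le C\,[x-x']_N^\eta\,[Y']_{N,p}.$$
Thus $\|[c]_N\|_4\le C_\epsilon(k/T)^{\alpha\eta-\epsilon}$ for $k\le N\le T$. By Lemma A.1(b), $[Y-Y']_T\le C([c]_T+\|b_0\|/\sqrt T)$, whose $L^4$ norm obeys the same bound. Proposition B.2 with $\epsilon=\alpha\eta/4$ now yields
$$\big\|[Y-Y']_k\big\|_2\le C(k/T)^{\alpha\eta/2}.$$

**Step 3: removing the loss.** Lemma A.2 gives $\|Y_{t+k}-Y^{(k)}_{t+k}\|_1\le C$ for $1\le k\le t$. Since $Y^{(k)}_{t+k}$ has the law of $Y_t$, we obtain $\mathbb E\|Y_t\|\le C+\mathbb E\|Y_{t+k}\|$. Average over $k$ and apply Lemma A.1(a). □

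### B.4 Proofs of Propositions 3.4 and 3.5

*Proof of Proposition 3.4.* The quantity $\mathbb E\phi(x_t)$ is multilinear in the laws of $Z_0,\dots,Z_{t-1}$, and $\partial_\theta\nu_\theta=(\delta_{\tilde z_j}-\delta_{z_j})/n$. The product rule gives (3.1). Smoothness of $\phi$ gives (3.2). □

*Proof of Proposition 3.5.* For $t>s$, the sequence $u_{s,\cdot}$ solves (A.1) with Hessians $H_t$ and forcing $-\rho_{s,t}$, where
$$\rho_{s,t}=\nabla f(x_t+u_{s,t},Z_t)-\nabla f(x_t,Z_t)-H_tu_{s,t},\qquad\|\rho_{s,t}\|\le\tfrac{L_H}2\|u_{s,t}\|^2 .$$

**Bounding a single response.** We claim that
$$\|u_{s,t}\|_q\le C_q\,\tau^{-1/2-\eta/4},\qquad\tau=t-s.\tag{B.6}$$
For $\tau=1$ this is immediate. Otherwise, take $T=t$ and $M=\lfloor\tau/2\rfloor$. Lemma A.3(a) gives
$$[u_{s,\cdot}]_M\le C\tau^{-1/2-\eta/2},\qquad[\rho_{s,\cdot}]_N\le C\tau^{-\eta/2}[u_{s,\cdot}]_N\quad(N\le M).$$
Put $A_q=\max_{N\le M}\|[u_{s,\cdot}]_N\|_q$. Proposition B.2 with $\epsilon=\eta/4$ yields
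$$A_q\le C_q\big(\tau^{-1/2-\eta/4}+\tau^{-\eta/4}A_{2q}\big).$$
Lemma A.3(a) also gives $A_q\le C$ for all $q$. Iterating $\lceil4/\eta\rceil$ times and taking $N=1$ proves (B.6). Its square is summable in $\tau$, which proves the second assertion of the proposition.

**Bounding the aggregated response.** Summing over $s$ shows that $U$ solves (A.1), with $U_0=0$ and
$$b_t=\nabla\ell(x_t,Z_t)-\nabla\ell(x_t,z)-\sum_{s<t}\rho_{s,t}.\tag{B.7}$$
By Proposition B.3, it suffices to show that $b$ is regular. The gradient difference is bounded and Lipschitz in $x_t$, so it is regular. By (B.6), $\|\rho_{s,t}\|_q\le C_q\tau^{-1-\eta/2}$, so the sum has bounded moments.

For the delay condition on the sum, we may assume $t\ge4k$. Let $u'_{s,t}$ and $\rho'_{s,t}$ be the quantities obtained by replacing $Z_s$ in the delayed trajectory $x'$. Let $s\ge t/2$. The difference $u_{s,\cdot}-u'_{s,\cdot}$ starts at zero at time $s$. It solves (A.1) with Hessians integrated between $x_i+u'_{s,i}$ and $x_i+u_{s,i}$, and with a forcing of norm at most $2\|x_i-x_i'\|$. Lemmas A.1(a) and A.3(c) give
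$$\|u_{s,t}-u'_{s,t}\|_2\le C\sqrt\tau\,(k/t)^{\eta/2}.$$
Since the responses are bounded, $\|\rho_{s,t}-\rho'_{s,t}\|\le C(\|x_t-x_t'\|+\|u_{s,t}-u'_{s,t}\|)$.

Use these estimates for $\tau\le\Lambda=\frac12(t/k)^{\eta/6}$, and use the moment bound for larger $\tau$. The two sums then differ in $L^1$ by at most
$$C\Lambda^{3/2}(k/t)^{\eta/2}+C\Lambda^{-\eta/2}\le C(k/t)^{\eta^2/12}.$$
Hence $b$ is regular. □

### B.5 Proof of Theorem 3.6

**Changing the dataset.** With $Q$ fixed, Propositions 3.4 and 3.5 bound the change by $C/n$.

**Changing the preconditioner.** Now fix the dataset and put $\delta=d_{\rm T}(Q,\widetilde Q)$. If $\delta>1$, Lemma A.4 bounds the change by $C$. Let $0<\delta\le1$, and put $E=\widetilde Q-Q$ and $Q_\theta=Q+\theta E$. Each $Q_\theta$ is admissible.

We have $\pm E\preceq2\delta Q$ and $\pm E\preceq2\delta\widetilde Q$, hence $\pm E\preceq2\delta Q_\theta$. The symmetric matrix
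$$X=\int_0^\infty e^{-aQ_\theta}Ee^{-aQ_\theta}\,da$$
therefore satisfies $XQ_\theta+Q_\theta X=E$ and $\|X\|\le\delta$.

The derivative $\dot x_t=\partial_\theta x_t$ obeys $\dot x_{t+1}=(I-Q_\theta H_t)\dot x_t-E\nabla f(x_t,Z_t)$. Substituting for $E$, we find that $V_t=\dot x_t-Xx_t$ satisfies $V_0=0$ and
$$V_{t+1}=(I-Q_\theta H_t)V_t-Q_\theta\big(H_tXx_t+X\nabla f(x_t,Z_t)\big).$$
Divided by $\delta$, this forcing has norm at most $C\langle x_t\rangle$. For $t\ge k$, it differs from its delayed copy by at most $C\langle x_t\rangle\|x_t-x_t^{(k)}\|$. It is thus regular.

Proposition B.3 and Lemma A.4 give $\mathbb E\|\dot x_t\|\le C\delta$. Integrating $\mathbb E\langle\nabla\phi(x_t),\dot x_t\rangle$ over $\theta$ completes the proof. □

### B.6 Proof of Theorem 3.7

Every update contracts $|\cdot|$ by the factor $1-\mu\lambda_{\min}(Q)$. The law of $x_t$ therefore converges in Wasserstein distance, and we may compute limits through time averages. Write $\overline a=\frac1T\sum_{t<T}\mathbb Ea_t$. Terms $o(1)$ vanish as $T\to\infty$ with everything else fixed, and $O(\cdot)$ hides only constants $C$.

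Let $F_\nu=\mathbb Ef(\cdot,Z_0)$, with minimizer $x_\nu$, and let $H_\nu=\nabla^2F_\nu(x_\nu)$. The gradient noise is conditionally centered, with second moment at most $G^2$. Hence
$$\mathbb E|x_{t+1}-x_\nu|^2\le\mathbb E|x_t-x_\nu|^2-\mu\,\mathbb E\|x_t-x_\nu\|^2+hG^2,$$
and so
$$\overline{\|x-x_\nu\|^2}\le hG^2/\mu+o(1).\tag{B.8}$$
This already proves the theorem when $d_{\rm T}(Q,\widetilde Q)>1$.

Suppose that an adapted $Y$ solves (A.1) with Hessians $H_t$ and forcing $c$, that $\sup_t\mathbb E\|Y_t\|<\infty$, and that $\overline{\|Y\|^2}\le C$. Telescoping gives $\overline{HY}=\overline c+o(1)$. Moreover, $\mathbb E[H_tY_t]=\mathbb E[\nabla^2F_\nu(x_t)Y_t]$. By Cauchy–Schwarz and (B.8), evaluating this Hessian and $\nabla\phi$ at $x_\nu$ instead of $x_t$ costs $O(\sqrt h)+o(1)$. Thus
$$\overline{\langle\nabla\phi(x),Y\rangle}=\langle\nabla\phi(x_\nu),H_\nu^{-1}\overline c\rangle+O(\sqrt h)+o(1).\tag{B.9}$$
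Both choices of $Y$ below meet these conditions, by Appendices B.4 and B.5 and Lemma A.1(a).

**Changing the dataset.** Take $Y=U$. Lemma A.1(a) gives
$$\sum_{t>s}\|u_{s,t}\|^2\le|u_{s,s+1}|^2/\mu\le4G^2h/\mu .$$
The curvature remainder in (3.2) and the sum in (B.7) therefore average to $O(h)$. By (B.8), $\overline c=-\nabla f(x_\nu,z)+O(\sqrt h)+o(1)$.

By (B.9), the time average of the integrand in (3.1) is
$$-\big\langle\nabla\phi(x_\nu),H_\nu^{-1}\big(\nabla f(x_\nu,\tilde z_j)-\nabla f(x_\nu,z_j)\big)\big\rangle+O(\sqrt h)+o(1),\qquad\nu=\nu_\theta .$$
By the implicit function theorem, the leading term is $n\,\partial_\theta\phi(x_{\nu_\theta})$. The integrand is bounded, so Fatou's lemma lets us integrate the error bound as $T\to\infty$. The long-term change is $\phi(\tilde x_\star)-\phi(x_\star)+O(\sqrt h/n)$.

**Changing the preconditioner.** Take $Y=\dot x/\delta$, with the notation of Appendix B.5. Its forcing is
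$$c_t=\delta^{-1}Q_\theta^{-1}EQ_\theta^{-1}(x_{t+1}-x_t),$$
which telescopes, so $\overline c=o(1)$. Integrating (B.9) in the same way bounds the long-term change by $C\sqrt h\,\delta$. □

## C PROOF OF PROPOSITION 3.8

Let $m=\lfloor\log_4n\rfloor$ and $x=(y,w)\in\mathbb R^m\times\mathbb R$. Take
$$x_0=0,\qquad a=m^{-1/2}(1,\dots,1),\qquad Q=\operatorname{diag}(4^{-1},\dots,4^{-m},4^{-1}).$$
The losses are $\ell(x,0)=0$, $\ell(x,1)=-\langle a,y\rangle$ and $\ell(x,2)=w$. The datasets are $S=(0,\dots,0)$ and $\widetilde S=(1,0,\dots,0)$. Let $J_t$ indicate that the second run draws the observation $1$, and write $\tilde x_t=(y_t,w_t)$.

**First statement.** Take $r=\frac12\|x\|^2$. Then $x_t=0$, so the coupling is irrelevant. With $c_t=1$,
$$y_{t+1}=(I-c_tQ)y_t+J_tQa .$$
The following argument uses only $c_t\in[1,2]$.

All coordinates of $y_t$ are nonnegative. Let $t\ge n$, $1\le i\le m$ and $4^{i-1}\le\tau<4^i$. The last draw of the observation $1$ occurs at step $t-1-\tau$ with probability $\frac1n(1-\frac1n)^\tau\ge\frac1{4n}$. On that event, coordinate $i$ of $y_t$ is at least
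$$\frac{4^{-i}(1-2\cdot4^{-i})^\tau}{\sqrt m}\ge\frac{4^{-i}}{16\sqrt m}.$$
Summing over these disjoint events gives $\mathbb E\|y_t\|\ge3\sqrt m/(256n)$.

**Second statement.** Take $r=\frac12\|x\|^2+\frac12\operatorname{dist}(x,\Gamma)^2$, where $\Gamma=\{\|y\|\le w\}$. This function is $1$-strongly convex and $2$-smooth. For $w\ge0$, its second term is $\frac14(\|y\|-w)_+^2$. Again $x_t=0$. The recursion for $y_t$ holds with $c_t\in[1,3/2]$, and
$$w_{t+1}=\tfrac34w_t+\tfrac18(\|y_t\|-w_t)_+\ge0 .$$
Under the limiting law, $2\mathbb Ew\ge\mathbb E\|y\|-\mathbb Ew$. Hence $\mathbb Ew\ge\sqrt m/(256n)$, which is the claim for $z=2$.

Finally, convolve $r$ with a smooth probability density supported in a ball of radius $\sigma$. This gives Assumptions 3.1 and 3.3 with the same $\mu$ and $L$, and changes gradients by at most $2\sigma$. By contraction, the resulting changes in both trajectories vanish uniformly in time as $\sigma\to0$. For small $\sigma$, half of the lower bound remains and $\|\arg\min r\|\le1$. □

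## D PROOF OF THEOREM 4.2

**Upper bound.** Couple the two runs through the same indices. Let $\Delta_t=x_t-\tilde x_t$, and let $J_t$ indicate that index $j$ is drawn. Before projection, the new difference is $(I-Q\bar H_t)\Delta_t-J_tQ\delta_t$, where $\bar H_t$ is an integrated Hessian and $\|\delta_t\|\le2G$. Projection is nonexpansive in $|\cdot|=\|\cdot\|_{Q^{-1}}$, and $\|I-Q\bar H_t\|\le2$. Therefore
$$|\Delta_{t+1}|^2\le|\Delta_t|^2-\mu\|\Delta_t\|^2+8GJ_t\|\Delta_t\|+4G^2hJ_t/L .$$
Since $J_t$ is independent of $\Delta_t$, the number $A=(\frac1T\sum_{t<T}\mathbb E\|\Delta_t\|^2)^{1/2}$ satisfies $\mu A^2\le8GA/n+4G^2h/(Ln)$. Thus
$$A\le\frac{8G}{\mu n}+2G\sqrt{\frac h{\mu Ln}} .$$
The sequence $\mathrm{gen}_t$ converges, by contraction and dominated convergence. The replace-one identity (E.1), with $f$ in place of $\ell$, bounds its time average by $G$ times the right-hand side.

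**Lower bound: the instance.** Let $\mathcal D$ be uniform on $\{1,\dots,2n\}$. Write $x=(y_z,w_z)_{z\le2n}$, and take
$$x_0=0,\qquad f(x,z)=\tfrac12\|x\|^2-y_z-w_z .$$
Let $Q$ equal $h$ on the coordinates $y_z$ and $1/n$ on the coordinates $w_z$. Let $K$ be the intersection of the ball $\{\|x\|\le2\}$ with the cone
$$\Gamma=\{y_z/\sqrt h\le\sqrt n\,w_z\ \text{ for all }z\}.$$
The losses are $4$-Lipschitz on $K$.

**The ball is inactive.** Consider the run that projects onto $\Gamma$ only. When a constraint is violated, projection replaces $y_z/\sqrt h$ and $\sqrt n\,w_z$ by their mean. It thus preserves nonnegativity, decreases $y_z$ and increases $w_z$.

By induction, $\sum_zy_z\le1$. Convexity of the square, coordinate by coordinate, shows that a gradient step produces a point with squared norm at most $(1-1/n)|x_t|^2+2$. Projection onto a cone does not increase $|\cdot|$. Hence $|x_t|^2\le2n$, which gives $\|w\|^2\le2$. So $\|x_t\|^2\le3$, and this run coincides with the run on $K$.

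**Bounding the gap.** A draw of $z$ gives $y_z\ge h$ before projection, hence $w_z\ge\frac12\sqrt{h/n}$ after it. Each later step multiplies $w_z$ by at least $1-1/n$. For $t\ge n$, each training index $i$ is drawn during the last $n$ steps with probability at least $1/2$. Thus $\mathbb Ew_{z_i}\ge\frac1{4e}\sqrt{h/n}$ at time $t$.

Coordinates outside the sample stay zero, so
$$\mathcal R(x_t)-F(x_t)=\frac1n\sum_i(y_{z_i}+w_{z_i})-\frac1{2n}\sum_z(y_z+w_z)\ge\frac1{2n}\sum_iw_{z_i}.$$
Take expectations and use $8e<22$. □

## E PROOF OF THEOREM 5.1

The regularizer cancels in the gap, and exchangeability gives
$$\mathrm{gen}_t=\frac1n\sum_i\mathbb E\big[\ell(x_t(S^{(i)}),z_i)-\ell(x_t(S),z_i)\big].\tag{E.1}$$
The same identity holds for the empirical minimizer. Apply Theorems 3.6 and 3.7 conditionally on the data, with $\phi=\ell(\cdot,z_i)$, and use dominated convergence for the limit. The excess-risk bound follows from $\mathbb EF(x_\star)\le\min\mathcal R$.

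For the rule (5.1), put $M_S=\Sigma_S+\lambda I$ and $\sigma_i=\frac1n\operatorname{tr}(M_S^{-1}B(z_i))$. Let $\sigma_i'$ be the same quantity for the new observation in $S^{(i)}$. Then
$$M_{S^{(i)}}\succeq M_S-B(z_i)/n\succeq(1-\sigma_i)M_S,$$
and symmetrically $M_S\succeq(1-\sigma_i')M_{S^{(i)}}$.

If $\sigma_i,\sigma_i'\le1/2$, this gives $d_{\rm T}(M_S,M_{S^{(i)}})\le2(\sigma_i+\sigma'_i)$. By the Löwner–Heinz inequality, taking the power $-\omega$ does not increase $d_{\rm T}$. Normalizing by the largest eigenvalue at most doubles it. In all cases, therefore,
$$\min\{1,d_{\rm T}(Q_S,Q_{S^{(i)}})\}\le4(\sigma_i+\sigma_i').$$
Finally, $\sum_i\mathbb E\sigma_i=\sum_i\mathbb E\sigma_i'=d_{\rm eff}$, which gives $\bar\beta\le(1+8d_{\rm eff})/n$. □
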